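# Resonance and high-frequency synchronization of coupled multimode oscillators

Claude

*Autonomous unpublished manuscript*

## Abstract

Identical planar oscillators (harmonic, or Lienard-type with initial phases in an open semicircle) are known to synchronize practically at high frequency under every connected, unidirectional interconnection of first-and-third-quadrant functions. Here each oscillator is given $d$ modes of distinct frequencies, all sharing the same nonlinear links. It is shown that the planar result is false for every $d\ge2$, and that for nondecreasing coupling functions it is true if and only if the mode frequencies are rationally independent. When the links are scaled copies of one smooth odd function $\gamma$ with $\gamma'>0$, it is true if and only if the frequencies satisfy no integer relation of even order at most $\deg\gamma+1$, the degree of a nonpolynomial being infinite. In each case of failure there are a fixed network and an open set of initial states from which the oscillators stay away from synchrony forever, at all sufficiently high frequencies.

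## 1 Introduction

A recurring question about networks of identical oscillators is whether connectedness alone brings synchronization. For lossless linear oscillators under linear coupling it does. This holds for harmonic oscillators [13] and for observable skew-symmetric systems of any order, on any connected directed graph [17]. Under nonlinear coupling, passivity arguments accommodate oscillators of high order on symmetric or balanced graphs [1, 15]. On general directed graphs the coupling need not be passive; see [21] for recent sufficient conditions. Arguments based on shrinking convex hulls need no symmetry [10, 12, 20], but they are designed for agents that move straight toward their neighbors.

Tuna [18, 19] (see also [4]) brought the latter arguments to bear on oscillators. He observed that, for a planar oscillator, a nonlinear coupling term averaged over one period points exactly at the neighbor. It follows that harmonic oscillators synchronize practically at high frequency under any connected interconnection, and so do Lienard oscillators whose phases start in an open semicircle.

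In this paper we ask *why the oscillators have to be planar*. We let each oscillator consist of $d$ planar modes with frequencies $\omega\nu_1,\ldots,\omega\nu_d$, and let the links act on the sum of the modal velocities. In other words, $d$ arrays of the kind studied in [19] share one interconnection. In the harmonic case this is Foster's form [5] of a general lossless one-port with no pole at zero or infinity.

The linear theory suggests that the frequencies should not matter. We find that their arithmetic decides the question. Practical synchronization at high frequency (under the semicircle condition in the Lienard case) holds

- for all connected interconnections if and only if $d=1$;
- for all connected nondecreasing interconnections if and only if $\nu_1,\ldots,\nu_d$ are rationally independent;
- for all connected interconnections made of scaled copies of a smooth odd $\gamma$ with $\gamma'>0$ if and only if there is no integer relation among the $\nu_k$ of even order at most $\deg\gamma+1$.

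For instance, two-mode harmonic oscillators joined by identical $\tanh$ dampers synchronize in this sense on every connected graph if the frequency ratio is irrational. For each rational ratio there is a connected graph on which they fail to, robustly, however large $\omega$ is. Resonant interactions have been studied for mean-field populations of phase oscillators [9, 11], but we know of no earlier criterion of this kind.

We keep the rotating coordinates and the averaging scheme of [19] (Section 4). The sufficiency statements extend its arguments mode by mode (Section 5). The main work is necessity (Section 6). There we show that a resonance, however weak, lets one oscillator be pulled slightly outside the convex hull of others. We accumulate this effect along a feedforward network, and then close a loop so that the network holds itself apart. Sections 7 and 8 return to the original arrays.

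## 2 Preliminaries

We regard $V:=\mathbb C^d$ as a real Euclidean space with $\langle u,v\rangle=\operatorname{Re}\sum_k u_k\bar v_k$. Its $k$th *mode plane* is $V_k:=\mathbb Ce_k$. The distance from $z$ to a closed set $\mathcal S$ is written $|z|_{\mathcal S}$, and $\operatorname{co}$ stands for convex hull.

A directed graph is *connected* if some node, called a root, can be reached from all the others. Following [19], a family $\{\gamma_{ij}:\mathbb R\to\mathbb R\}_{i\ne j}$ of locally Lipschitz functions is an *interconnection* if:

**(G1)** $\gamma_{ij}(0)=0$ and $s\gamma_{ij}(s)\ge0$.

**(G2)** Either $\gamma_{ij}=0$, or $|\gamma_{ij}(s)|\ge\alpha(|s|)$ for some continuous, strictly increasing $\alpha$ with $\alpha(0)=0$.

Its graph has the edge $(i,j)$ when $\gamma_{ij}\ne0$. The interconnection is *connected* if its graph is, and *monotone* if every $\gamma_{ij}$ is nondecreasing.

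A function $\gamma$ is *regular* if it is $C^\infty$ and odd, satisfies (G1)–(G2), and has $\gamma'(0)>0$. A regular function with $\gamma'>0$ everywhere is a *damper*. We put $\deg\gamma=\infty$ if $\gamma$ is not a polynomial.

Fix $0<\nu_1<\cdots<\nu_d$. A *resonance* is a nonzero $n\in\mathbb Z^d$ with $n\cdot\nu=0$, and its *order* is $\|n\|:=\sum_k|n_k|$. It is *visible to* $\gamma$ if $\|n\|$ is even and $\|n\|\le\deg\gamma+1$. Every resonance has order at least three.

We write $\mathrm M$ for the mean value over $\tau\in\mathbb R$. For continuous $\psi$ on the torus $\mathbb T^d$, the mean $\mathrm M[\psi(\nu\tau)]$ is approached uniformly in the starting time. By the Kronecker–Weyl theorem it is the Haar average of $\psi$ over the closure of $\{\nu\tau\}$. This closure is $\mathbb T^d$ when there is no resonance.

**Definition 1.** For a system with state $z$ and parameter $\omega$, a closed set $\mathcal S$ is *practically asymptotically stable over* a set $\mathcal D$ if for each $\delta>0$ there exist $\omega^*,\varepsilon,r,T>0$ such that, for all $\omega\ge\omega^*$:

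(a) if $|z(0)|_{\mathcal S}\le\varepsilon$, then $|z(t)|_{\mathcal S}\le\delta$ for $t\ge0$;

(b) if $z(0)\in\mathcal D$, then $|z(t)|_{\mathcal S}\le r$ for $t\ge0$ and $|z(t)|_{\mathcal S}\le\delta$ for $t\ge T$.

The next lemma is a routine variant of [16, Thm. 2] and [19, Thm. 4].

**Lemma 1.** *Let $X(z,\theta)$, $\theta\in\mathbb T^d$, be locally Lipschitz. Let $\mathcal S$ be compact and asymptotically stable for $\dot z=\mathrm M[X(z,\nu\tau)]$, and let $\mathcal D$ be a compact subset of its region of attraction. For each $\delta>0$ there exist $\mu,\omega^*,\varepsilon,r,T>0$ such that (a) and (b) hold for $\dot z=X(z,\nu\omega t)+e(t)$, $\omega\ge\omega^*$, for as long as $|e(t)|\le\mu$.*

**Proof.** Choose $\varepsilon<\delta$ so that average solutions starting within $\varepsilon$ of $\mathcal S$ stay within $\delta/2$ of it and converge to it. Choose $T$ so that these solutions, and those starting in $\mathcal D$, are within $\varepsilon/2$ of $\mathcal S$ at time $T$.

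With $e=0$, solutions converge to the average solutions as $\omega\to\infty$, uniformly over these initial states and over intervals of length $T$ [14, Ch. 4]. By Gronwall's inequality the error stays below $\varepsilon/2$ for large $\omega$ and small $\mu$. Apply this on $[0,T]$, $[T,2T]$, and so on, restarting the average solution each time. ∎

We also need Jacobi's formula: for smooth $\psi$ and integers $\ell\ge0$,
$$\int_0^{2\pi}\psi(\cos\theta)\cos\ell\theta\,d\theta=\frac1{(2\ell-1)!!}\int_0^{2\pi}\psi^{(\ell)}(\cos\theta)\sin^{2\ell}\theta\,d\theta.\tag{1}$$
It will be combined with the uniqueness theorem for Abel's equation, in the following form.

**Lemma 2.** *Let $\psi$ be continuous and even, and let $\ell\ge0$ be an integer. If $\int_0^{2\pi}\psi(r\cos\theta)\sin^{2\ell}\theta\,d\theta=0$ for all $r>0$, then $\psi=0$.*

**Proof.** Substituting $\sigma=r^2\cos^2\theta$ shows that the convolution on $(0,\infty)$ of $\sigma^{-1/2}\psi(\sqrt\sigma)$ with $\sigma^{\ell-1/2}$ vanishes. Convolve once more with $\sigma^{-1/2}$ and differentiate $\ell+1$ times. ∎

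## 3 Problem statement

Fix $b_1,\ldots,b_d>0$. For $i=1,\ldots,m$ and $k=1,\ldots,d$, consider the array
$$\begin{aligned}\dot q_{ik}&=\omega\nu_kp_{ik},\\ \dot p_{ik}&=-\omega\nu_kq_{ik}-f(q_{ik})p_{ik}+b_k\sum_{j\ne i}\gamma_{ij}(p_j-p_i),\end{aligned}\tag{2}$$
where $p_i:=\sum_kp_{ik}$ and $\{\gamma_{ij}\}$ is a connected interconnection. In the *harmonic case* $f=0$. In the *Lienard case* $f$ is locally Lipschitz and, with $F(s):=\int_0^sf$, meets the conditions of [19]:

**(L1)** $f$ is even.

**(L2)** For some $s_0>0$, $F$ is negative on $(0,s_0)$, and positive, nondecreasing and unbounded on $(s_0,\infty)$.

In that case the function $\kappa(s):=\frac2\pi\int_0^sf(\sigma)\sqrt{1-\sigma^2/s^2}\,d\sigma$ is negative on $(0,\rho)$ and positive on $(\rho,\infty)$ for some $\rho>0$ [19, Claim 1].

The state of oscillator $i$ is $\xi_i\in V$, where $\xi_{ik}:=p_{ik}+\mathrm iq_{ik}$. Define
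$$\begin{aligned}\mathcal A&:=\{\xi\in V^m:\xi_1=\cdots=\xi_m\},\\ \mathcal R&:=\{\xi\in\mathcal A:|\xi_{ik}|=\rho\text{ for all }i,k\},\\ \mathcal O&:=\{\xi\in V^m:0\notin\operatorname{co}\{\xi_{1k},\ldots,\xi_{mk}\}\text{ for all }k\}.\end{aligned}$$
Membership in $\mathcal O$ is the open semicircle condition, imposed on each mode.

**Definition 2.** A harmonic array *synchronizes* if $\mathcal A$ is practically asymptotically stable over $\{|\xi|_{\mathcal A}\le\Delta\}$ for every $\Delta>0$. A Lienard array *synchronizes* if $\mathcal R$ is practically asymptotically stable over every compact subset of $\mathcal O$.

An array is *frustrated* if there are $\delta,\omega^*>0$ and a nonempty open set $\mathcal U$ (contained in $\mathcal O$ in the Lienard case) such that $|\xi(t)|_{\mathcal A}\ge\delta$ whenever $\xi(0)\in\mathcal U$, $t\ge0$ and $\omega\ge\omega^*$.

A frustrated array does not synchronize. Our question is:

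> *For which frequencies $\nu$ and which coupling functions does every connected array (2) synchronize?*

The answer will be positive under each of the following conditions.

**(P1)** $d=1$. (This is the case treated in [19].)

**(P2)** There is no resonance and the interconnection is monotone.

**(P3)** Each nonzero $\gamma_{ij}$ is a damper to which no resonance is visible.

We will build frustrated arrays from any function $\gamma$ that satisfies one of the next two conditions, in which
$$\beta(r):=\frac1{2\pi}\int_0^{2\pi}\gamma'(r\cos\theta)\,d\theta.$$

**(N1)** $\gamma$ is a damper to which some resonance is visible.

**(N2)** $d\ge2$, $\gamma$ is regular, and $\beta(r)<0$ for some $r>0$.

## 4 Change of coordinates

Let $S:=\operatorname{diag}(\mathrm i\nu_k)$, $B:=\operatorname{diag}(b_k)$ and $c(\tau):=(e^{-\mathrm i\nu_k\tau})_k$. Put $x_i(t):=e^{-S\omega t}\xi_i(t)$. Then $p_i=\langle c(\omega t),x_i\rangle$, and (2) becomes
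$$\dot x_i=-\tilde f(x_i,\omega t)+B\sum_{j\ne i}c(\omega t)\,\gamma_{ij}\big(\langle c(\omega t),x_j-x_i\rangle\big),\tag{3}$$
where
$$\tilde f(v,\tau)_k:=e^{-\mathrm i\nu_k\tau}f\big(\operatorname{Im}(e^{\mathrm i\nu_k\tau}v_k)\big)\operatorname{Re}(e^{\mathrm i\nu_k\tau}v_k).$$
The change of coordinates preserves initial states and distances to $\mathcal A$ and $\mathcal R$. Hence Definition 2 may be checked on (3).

When $f=0$, the differences $\zeta:=(x_2-x_1,\ldots,x_m-x_1)$ obey a closed system
$$\dot\zeta=X(\zeta,\nu\omega t),\tag{4}$$
and $|\zeta|$ is comparable to $|x|_{\mathcal A}$.

## 5 Average array

For a coupling function $\gamma$, let $\Gamma(s):=\int_0^s\gamma$ and
$$\Phi(v):=\mathrm M\big[\Gamma(\langle c,v\rangle)\big],\qquad\bar\gamma(v):=\mathrm M\big[c\,\gamma(\langle c,v\rangle)\big]=\nabla\Phi(v).$$
The average of (3) is
$$\dot\eta_i=-\bar f(\eta_i)+B\sum_{j\ne i}\bar\gamma_{ij}(\eta_j-\eta_i),\tag{5}$$
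where $\bar f(v)_k=\kappa(|v_k|)v_k/|v_k|$ by [19, Lemma 1].

Write $v_k=r_ke^{\mathrm i\phi_k}$, so that $\langle c(\tau),v\rangle=\sum_kr_k\cos(\nu_k\tau+\phi_k)$. Let $\Phi_n(r)$ be the $n$th Fourier coefficient of $\theta\mapsto\Gamma(\sum_kr_k\cos\theta_k)$. For smooth $\gamma$ the Fourier series converges absolutely, and therefore
$$\Phi(v)=\Phi_0(r)+\sum_{n\text{ a resonance}}\Phi_n(r)e^{\mathrm in\cdot\phi}.\tag{6}$$

**Lemma 3.** *Let $\gamma$ be regular and $n$ a resonance. If $n$ is not visible to $\gamma$, then $\Phi_n=0$. Otherwise $\Phi_n(r)\ne0$ for some $r$ with the same support as $n$.*

**Proof.** Since $\Gamma$ is even, shifting every $\theta_k$ by $\pi$ shows that $\Phi_n=0$ when $\|n\|$ is odd. Let $\|n\|$ be even. Applying (1) in each variable gives, with $C_n>0$,
$$\Phi_n(r)=C_n\prod_kr_k^{|n_k|}\int_{\mathbb T^d}\Gamma^{(\|n\|)}\Big(\sum_kr_k\cos\theta_k\Big)\prod_k\sin^{2|n_k|}\theta_k\,d\theta.$$
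This vanishes if $\|n\|>\deg\gamma+1$.

Conversely, suppose that it vanishes for all $r$ with the same support as $n$. Then so does the integral. Let all but one of the nonzero $r_k$ tend to zero. Lemma 2 gives $\Gamma^{(\|n\|)}=0$, that is, $\|n\|>\deg\gamma+1$. ∎

The gains in the next lemma are, up to a constant, multiple-input describing functions [6].

**Lemma 4.** *Under (P1), (P2) or (P3) we have $\bar\gamma_{ij}(v)_k=w_{ijk}(v)v_k$, where $w_{ijk}\ge0$ is bounded on bounded sets. Moreover, $w_{ijk}(v)>0$ if $\gamma_{ij}\ne0$ and $v_k\ne0$.*

**Proof.** Let $\gamma=\gamma_{ij}\ne0$. Then $\Phi(v)=\Phi_0(r)$. Under (P1) or (P2) this follows from the Kronecker–Weyl theorem, and under (P3) from (6) and Lemma 3. Hence $\bar\gamma(v)_k$ equals $(\partial\Phi_0/\partial r_k)\,v_k/r_k$ if $r_k>0$, and zero if $r_k=0$.

Put $\sigma:=\sum_{l\ne k}r_l\cos\theta_l$. Pairing $\theta_k$ with $\theta_k+\pi$ gives
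$$\frac{\partial\Phi_0}{\partial r_k}=\frac1{2(2\pi)^d}\int_{\mathbb T^d}\big[\gamma(\sigma+r_k\cos\theta_k)-\gamma(\sigma-r_k\cos\theta_k)\big]\cos\theta_k\,d\theta.$$
The integrand is nonnegative, by monotonicity or, if $d=1$, by (G1). When $r_k>0$ it is positive on the nonempty open set where $|\sigma|<r_k|\cos\theta_k|$. Finally, it is $O(r_k)$ on bounded sets because $\gamma$ is locally Lipschitz. ∎

We use a familiar agreement argument; compare [10, 12].

**Claim 1.** *Let $C^1$ scalar functions on $[0,\infty)$ satisfy $\dot s_i=\sum_jw_{ij}(t)(s_j-s_i)$ with bounded $w_{ij}\ge0$. Suppose that $w_{ij}(t)>0$ whenever $(i,j)$ is an edge of a given connected graph and $s_i(t)\ne s_j(t)$. Then $\max_is_i$ is nonincreasing and $\min_is_i$ is nondecreasing. If both are constant, they are equal.*

**Proof.** Monotonicity holds because $\dot s_i\le0$ at a maximizing index and $\dot s_i\ge0$ at a minimizing one.

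Let the maximum be a constant $s^*$. For some $C$ we have $\frac d{dt}(s^*-s_i)\ge-C(s^*-s_i)$, so an index that is not maximizing never becomes so. The set of maximizing indices is thus eventually constant. Its members then have $\dot s_i=0$, so no edge leaves it, and it contains every root. The same holds for the minimizing indices. ∎

**Theorem 1.** *Assume (P1), (P2) or (P3). In the harmonic case the origin is globally asymptotically stable for the average of (4). In the Lienard case $\mathcal R$ is asymptotically stable for (5) and attracts every point of $\mathcal O$.*

**Proof.** Fix a mode $k$. In the harmonic case, Lemma 4 lets us apply Claim 1 to $s_i=\operatorname{Re}\eta_{ik}$ and to $s_i=\operatorname{Im}\eta_{ik}$. This gives stability and boundedness. Along solutions in a positive limit set the maxima and minima are constant, hence equal. So every positive limit set lies in $\mathcal A$.

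In the Lienard case we use the wedges of [19]. Let $\eta(0)\in\mathcal O$. After a rotation of $V_k$, the points $\eta_{ik}(0)$ lie in a compact convex set
$$\mathcal W=\{v\in\mathbb C:|\arg v|\le\alpha,\ \operatorname{Re}v\ge r_1\cos\alpha,\ |v|\le r_2\},$$
with $\alpha<\pi/2$ and $0<r_1\le\rho\le r_2$. Each term of $\dot\eta_{ik}$ points either to some $\eta_{jk}$ or to $\rho\eta_{ik}/|\eta_{ik}|\in\mathcal W$. Hence the points remain in $\mathcal W$. Near $\mathcal R$ the wedges can be taken arbitrarily small, so $\mathcal R$ is stable.

The slopes $s_i:=\operatorname{Im}\eta_{ik}/\operatorname{Re}\eta_{ik}$ satisfy
$$\dot s_i=\sum_jb_kw_{ijk}\frac{\operatorname{Re}\eta_{jk}}{\operatorname{Re}\eta_{ik}}(s_j-s_i).$$
By Claim 1 they coincide on the positive limit set $\Omega$. On $\Omega$ the moduli $r_{ik}:=|\eta_{ik}|>0$ therefore satisfy
$$\dot r_{ik}=-\kappa(r_{ik})+\sum_jb_kw_{ijk}(r_{jk}-r_{ik}).$$
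Maximize $r_{ik}$ over $i$ and over the compact invariant set $\Omega$. At the maximum $\dot r_{ik}=0$, so $\kappa(r_{ik})\le0$ and $r_{ik}\le\rho$. Minimizing gives $r_{ik}\ge\rho$. Thus $\Omega\subset\mathcal R$. ∎

## 6 An average array that does not synchronize

In this section $f=0$ and $\gamma_{ij}=a_{ij}\gamma$, where $\gamma$ satisfies (N1) or (N2) and the weights $a_{ij}\ge0$ are to be chosen. Under either condition $\gamma$ is not linear. Hence $\beta$ is not constant, by Lemma 2 applied to $\gamma'-\gamma'(0)$.

The map $\bar\gamma$ is smooth and odd, and it commutes with $e^{S\tau}$. Its derivative $H(v)$ is symmetric, with
$$\langle u,H(v)u\rangle=\mathrm M\big[\gamma'(\langle c,v\rangle)\langle c,u\rangle^2\big].$$
Write $\operatorname{tr}_k$ for the trace of the diagonal block belonging to $V_k$, and put $h:=\gamma'(0)/2$. Then, for all $k$ and $l$,
$$H(0)=hI,\qquad\operatorname{tr}_kH(v)=\mathrm M[\gamma'(\langle c,v\rangle)],\qquad\operatorname{tr}_kH(re_l)=\beta(r).\tag{7}$$

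Under (N2) let $W:=V$. Under (N1) let $W$ be the sum of the planes $V_k$ such that $n_k\ne0$ for some visible resonance $n$. By (6) and Lemma 3, $\Phi$ is unchanged when any one plane outside $W$ is rotated. Together with (7), this shows that for $v\in W$
$$\bar\gamma(v)\in W,\qquad H(v)W\subset W,\qquad H(v)|_{W^\perp}\text{ is a positive scalar}.\tag{8}$$
Let $g:=\bar\gamma|_W$. Until Theorem 2 we regard $\Phi$ and $H$ as restricted to $W$.

The first step is to show that, in every direction, some neighbor lying behind an oscillator pulls it forward.

**Lemma 5.** *For each nonzero $u\in W$ there is $v\in W$ with $\langle u,v\rangle<0<\langle u,g(v)\rangle$.*

**Proof.** Suppose that this fails for $u$, and put $u(\tau):=e^{S\tau}u$. Since $g$ commutes with $e^{S\tau}$,
$$\langle u(\tau),v\rangle<0\implies\langle u(\tau),g(v)\rangle\le0.\tag{9}$$
By continuity and oddness,
$$\langle u(\tau),v\rangle=0\implies\langle u(\tau),g(v)\rangle=0.\tag{10}$$

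*Case 1: $u$ lies in one plane $V_k$.* Then $u(\tau)$ takes every direction in $V_k$. Under (N1), implication (10) gives $\partial\Phi/\partial\phi_k=\langle\mathrm iv_ke_k,g(v)\rangle=0$ on $W$. This contradicts (6) and Lemma 3.

Under (N2), take $v=re_l$ with $l\ne k$ and $\beta(r)<0$. For $u'\in V_k$ and $s>0$, (9) and (10) give $\langle u',g(v-su')\rangle\le0=\langle u',g(v)\rangle$. Hence $\langle u',H(v)u'\rangle\ge0$, which contradicts (7).

*Case 2: $u$ has at least two nonzero components.* Let $k$ be the largest index with $u_k\ne0$, and let $l<k$ have $u_l\ne0$. Take $v=re_k$ with $r>0$. The signal $\gamma(r\cos\nu_k\tau)$ contains only multiples of $\nu_k$, so the components of $g(v)$ with index below $k$ vanish. By (1), its $k$th component is $\lambda r$, where
$$\lambda:=\frac1{2\pi}\int_0^{2\pi}\gamma'(r\cos\theta)\sin^2\theta\,d\theta.$$
Thus $\langle u(\tau),g(v)\rangle=\lambda\langle u(\tau),v\rangle$ for all $\tau$.

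The sinusoid $\langle u(\tau),v\rangle$ has simple zeros $\tau_j=\tau_0+j\pi/\nu_k$, $j\in\mathbb Z$. Near $(\tau_j,v)$, the zero set of $(\tau,v')\mapsto\langle u(\tau),v'\rangle$ is a hypersurface, and $\langle u(\tau),g(v')\rangle$ vanishes on it by (10). So at $(\tau_j,v)$ the gradient of the second function is a multiple of the gradient of the first. The $\tau$-components show that the factor is $\lambda$. The $v'$-components then give
$$H(v)u(\tau_j)=\lambda u(\tau_j).$$

The span of the $u(\tau_j)$ is invariant under $E:=e^{S\pi/\nu_k}$, which rotates $V_1,\ldots,V_k$ through distinct angles in $(0,\pi]$. On the sum of these planes, the projection onto $V_l$ is therefore a real polynomial in $E$. So the span contains a nonzero vector of $V_l$. It contains all of $V_l$, because the angle there is less than $\pi$.

Taking the trace on $V_l$ gives $\beta(r)=2\lambda$, that is,
$$\int_0^{2\pi}\gamma'(r\cos\theta)\cos2\theta\,d\theta=0\qquad\text{for all }r>0.$$
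By (1) and Lemma 2, $\gamma'''=0$. Being odd, $\gamma$ is linear, a contradiction. ∎

Lemma 5 has a relative in the fact that medians in a non-Euclidean norm can leave the convex hull of the data [3]. To obtain a stable configuration we must also control derivatives, and for this we need the symmetries of $g$. Let $G$ be the compact group of orthogonal maps of $W$ that commute with $g$, and let
$$\mathfrak g:=\{A\in\operatorname{End}(W):H(v)Av=Ag(v)\text{ for all }v\in W\},$$
where $\operatorname{End}(W)$ denotes the real-linear maps of $W$.

**Lemma 6.** *The operators $H(v)$, $v\in W$, generate the algebra $\operatorname{End}(W)$. Moreover, $\mathfrak g$ is the Lie algebra of $G$.*

**Proof.** Let $\mathcal C$ be the algebra of operators that commute with all $H(v)$. It is closed under transposition. Let $\Theta_v$ be the symmetric trilinear form $D^3\Phi(v)$. Differentiating the commutation relation gives, for $A\in\mathcal C$,
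$$\Theta_v(Au,u',u'')=\Theta_v(u,A^Tu',u'').\tag{11}$$
Differentiating (7) gives, for all planes $V_k,V_l\subset W$,
$$\Theta_{re_l}(e_k,e_k,e_l)+\Theta_{re_l}(\mathrm ie_k,\mathrm ie_k,e_l)=\beta'(r)\not\equiv0.\tag{12}$$
Note also that a subspace invariant under all $e^{S\tau}$ is a sum of mode planes, since the $\nu_k$ are distinct and positive.

Let $A\in\mathcal C$ be skew. Moving $A$ once around the three slots by (11) reverses the sign. So the range of $A$ lies in
$$\{u:\Theta_v(u,\cdot,\cdot)=0\text{ for all }v\}.$$
This subspace is invariant under $e^{S\tau}$, and by (12) it contains no mode plane. Hence $A=0$.

It follows that every element of $\mathcal C$ is symmetric. So $\mathcal C$ is commutative and is spanned by its orthogonal projections, of which there are finitely many. Conjugation by $e^{S\tau}$ permutes these projections and, by continuity in $\tau$, fixes each one. Each therefore projects onto a sum of mode planes.

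If one such projection were different from $0$ and $I$, we could take $V_k$ in its range and $V_l$ in its kernel. Then (11) would make the left side of (12) vanish. Hence $\mathcal C=\mathbb RI$. The algebra generated by the $H(v)$ contains $I$ and is closed under transposition, so it equals its double commutant, which is $\operatorname{End}(W)$.

Differentiation shows that the Lie algebra of $G$ lies in $\mathfrak g$. Conversely, let $A\in\mathfrak g$ and $Q=e^{tA}$. From $\frac d{dt}g(e^{tA}v)=Ag(e^{tA}v)$ we get $g(Qv)=Qg(v)$, and so $H(Qv)=QH(v)Q^{-1}$. Since this operator is symmetric, $Q^TQ\in\mathcal C$, say $Q^TQ=\lambda I$.

If $\lambda\ne1$, then $Q^jv\to0$ as $j\to\infty$ or as $j\to-\infty$. Every $H(v)$ would then have the same eigenvalues as $H(0)$, so $H\equiv hI$. This contradicts (12). Hence $Q\in G$. ∎

We now build feedforward networks. Let $s_i$, $i\in\mathcal I$, be the vertices of a full-dimensional regular simplex centered at the origin of $W$. We start with nodes $i\in\mathcal I$, called *anchors*. Their positions $x=(x_i)$ vary near $x^*:=(Rs_i)$, where $R$ is large.

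Each displacement of the anchors has the form $(Ax_i^*+w)_i$ for unique $A\in\operatorname{End}(W)$ and $w\in W$. Let $\mathfrak n$ be the orthogonal complement of $\mathfrak g$ for the trace inner product. We have $\sum s_i=0$, and $\sum s_is_i^T$ is a multiple of $I$. Hence the displacements $Ax^*:=(Ax_i^*)_i$ with $A\in\mathfrak n$ form the normal space at $x^*$ to the manifold
$$\{(Qx_i^*+w)_i:Q\in G,\ w\in W\}.\tag{13}$$
Let $\Pi$ be the orthogonal projection onto this normal space.

A *circuit* is obtained from the anchors by finitely many of the two moves below. Each node receives a position that is a smooth function of $x$ near $x^*$. Both moves start from two existing nodes, with positions $y$ and $z$, and the inequalities are required at $x^*$.

**(M1)** Take an integer $N$ so large that $H((z-y)/N)>0$. Add nodes at $y+j(z-y)/N$ for $0<j<N$. Give each of them edges of unit weight to its two neighbors on the segment.

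**(M2)** Take a small $\epsilon>0$. Add a node with edges of weights $1$ and $\epsilon$ to the two given nodes. Place it at the solution $y'$ near $y$ of $g(y-y')+\epsilon g(z-y')=0$. Here $\epsilon$ is small enough that $H(y-y')+\epsilon H(z-y')>0$.

In (M2) the implicit function theorem gives
$$y'=y+\epsilon h^{-1}g(z-y)+O(\epsilon^2),\tag{14}$$
in the $C^1$ sense and uniformly for $(y,z)$ in bounded sets.

Call $\sum_ja_{ij}g(y_j-y_i)$ the *force* on a node $i$ with position $y_i$. In either move the forces on the new nodes vanish; in (M1) this is because $g$ is odd. Also, the derivative of these forces with respect to the new positions is symmetric and negative definite. In (M1) it is the Kronecker product of the tridiagonal matrix with rows $(1,-2,1)$ and $H((z-y)/N)$.

Both moves commute with translations and with $G$. Any two circuits can be merged along their anchors.

The *jet* of a node with position $y(\cdot)$ is the pair
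$$\mathbf y:=\big(y(x^*),\ A\mapsto Dy(x^*)(Ax^*)\big)\in\mathcal J:=W\times\operatorname{Hom}(\mathfrak n,W).$$
The next lemma says that a node can be placed almost anywhere, and at the same time be made almost insensitive to deformations of the anchors.

**Lemma 7.** *There is $R>0$ such that, for every $v\in W$, circuits can be found having a node whose jet is arbitrarily close to $(v,0)$.*

**Proof.** Define the odd map $\hat g(v,Y):=(g(v),H(v)Y)$ on $\mathcal J$ and the linear map $\iota(v):=(v,A\mapsto Av)$. The anchors have the jets $\iota(Rs_i)$.

Call a closed convex set $K\subset\mathcal J$ *admissible* if $\hat g(\mathbf z-\mathbf y)$ lies in the tangent cone of $K$ at $\mathbf y$ for all $\mathbf y,\mathbf z\in K$. By Nagumo's theorem, this means that $K$ is forward invariant under $\dot{\mathbf y}=\hat g(\mathbf z-\mathbf y)$ for each $\mathbf z\in K$. Hence intersections of admissible sets are admissible. So are closures of increasing unions, by continuous dependence of solutions. Let $K_R$ be the smallest admissible set containing the $\iota(Rs_i)$.

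The closure of the set of jets of all nodes of all circuits is convex by (M1), and admissible by (14). It therefore contains $K_R$. It remains to show that $K_R\supset W\times\{0\}$ for large $R$.

*Step 1: each bounded set lies in some $K_R$.* The sets $K_R$ increase with $R$. The closure $K_\infty$ of their union is admissible and contains the subspace $\iota(W)$. Let $L$ be the largest subspace with $K_\infty+L=K_\infty$. Since $K_\infty$ is closed and convex, $L\supset\iota(W)$.

If $\mathbf l\in L$, then $\pm\hat g(\mathbf l)=\hat g(\pm\mathbf l)$ is tangent to $K_\infty$ at every point. Nagumo's theorem, applied to these constant vector fields, gives $\hat g(\mathbf l)\in L$.

Put $L_1:=\{Y:(0,Y)\in L\}$ and $Y_v(A):=H(v)Av-Ag(v)$. For $v\in W$ and $Y\in L_1$, the space $L$ contains
$$\hat g\big(\iota(v)+(0,Y)\big)-\iota(g(v))=(0,\ Y_v+H(v)Y).$$
Taking $Y=0$ gives $Y_v\in L_1$, and then $H(v)L_1\subset L_1$ follows. By Lemma 6, $L_1$ is closed under left multiplication by $\operatorname{End}(W)$.

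Multiplying by rank-one operators, we see that $L_1$ consists of all maps that vanish on the common kernel of its members. That kernel lies in $\bigcap_v\ker Y_v=\mathfrak g\cap\mathfrak n=\{0\}$. Hence $L=\mathcal J$.

The convex set $\bigcup_RK_R$ is thus dense in the finite-dimensional space $\mathcal J$, and so equals it. A bounded set lies in a polytope, whose vertices all lie in some $K_R$.

*Step 2: a large ball cannot stop growing.* By Lemma 5 and compactness of the unit sphere, there is $r_0$ such that each unit vector $u\in W$ admits $v\in W$ with
$$2r_0\langle u,v\rangle+|v|^2\le0,\qquad\langle u,g(v)\rangle>0.\tag{15}$$
The set $K^0:=K_R\cap(W\times\{0\})$ is an intersection of admissible sets. We identify it with a subset of $W$. By Step 1 we can fix $R$ so that $K^0$ contains the ball of radius $r_0$ about the origin.

Suppose $K^0\ne W$. The largest ball about the origin contained in $K^0$ has some radius $r\ge r_0$, and touches the boundary of $K^0$ at a point $ru$ with $|u|=1$. A supporting hyperplane there also supports the ball, so $K^0\subset\{\langle u,\cdot\rangle\le r\}$.

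For $v$ as in (15) we have $|ru+v|\le r$, so $ru+v\in K^0$. Admissibility now gives $\langle u,g(v)\rangle\le0$, contrary to (15). ∎

It remains to close the loop, by letting each anchor follow a node that sits at the anchor's own nominal position.

**Theorem 2.** *Assume (N1) or (N2). There exist $m$ and weights $a_{ij}\ge0$ with connected graph such that, for $\gamma_{ij}=a_{ij}\gamma$, the average of (4) has a nonempty compact asymptotically stable set $\mathcal M$ with $0\notin\mathcal M$.*

**Proof.** Fix $R$ as in Lemma 7. We have $g(\sigma s_j)=h\sigma s_j+o(\sigma)$ as $\sigma\to0$. So we can fix circuit nodes $z_{ij}$, $i,j\in\mathcal I$, near $x_i^*+\sigma s_j$ for a small $\sigma$, such that for each $i$
$$0\in\operatorname{int}\operatorname{co}\{g(z_{ij}(x^*)-x_i^*):j\in\mathcal I\}.\tag{16}$$
Given a small $\mu>0$, enlarge the circuit so that it has nodes $y_i$ with jets within $\mu$ of $(x_i^*,0)$. Define
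$$\Psi_i(x):=g(y_i(x)-x_i)+\mu\sum_{j\in\mathcal I}g(x_j-x_i)+\sum_{j\in\mathcal I}\mu_{ij}\,g(z_{ij}(x)-x_i).$$
At $x^*$ the first two terms are $O(\mu)$. By (16) we can choose $\mu_{ij}\ge0$ of size $O(\mu)$ so that $\Psi(x^*)=0$.

By symmetry, $\Psi$ vanishes on the manifold (13) near $x^*$, so $D\Psi(x^*)$ vanishes on its tangent space. On the normal space $Dy_i(x^*)=O(\mu)$, while the $z_{ij}$ do not depend on $\mu$. Therefore
$$D\Psi(x^*)=-h\Pi+O(\mu).\tag{17}$$

Give anchor $i$ the edges that appear in $\Psi_i$, with their weights multiplied by a small $\epsilon>0$. Every other node has a path to an anchor, and the anchors are joined to one another. So the graph is connected.

Let $\eta^*\in W^m$ list the positions of all nodes at $x^*$. Then
$$\mathcal E:=\{(Q\eta_i^*+w)_i:Q\in G,\ w\in V\}$$
is a manifold of equilibria of (5), of dimension $\dim G+\dim V$. We count the *stable* eigenvalues, those with negative real part, of the Jacobian at a point of $\mathcal E$. By (8) the Jacobian leaves $W^m$ and $(W^\perp)^m$ invariant.

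On $(W^\perp)^m$ it equals $-\Lambda\otimes B|_{W^\perp}$, where $\Lambda$ is the Laplacian of a connected graph with positive edge weights. So all but $\dim W^\perp$ of the eigenvalues there are stable.

On $W^m$, conjugation by $Q$ turns it into the Jacobian at $\eta^*$ with $B$ replaced by $B_Q:=Q^T(B|_W)Q$ at each node. With the anchors listed first, this matrix has the form
$$\begin{bmatrix}\epsilon J_{11}&\epsilon J_{12}\\J_{21}&J_{22}\end{bmatrix}.$$
The matrix $J_{22}$ is block triangular, with one diagonal block for each move. Each such block is the product of a symmetric positive definite matrix and a symmetric negative definite one. Hence $J_{22}$ is Hurwitz. Differentiating the force balance of the circuit gives
$$J_0:=J_{11}-J_{12}J_{22}^{-1}J_{21}=B_QD\Psi(x^*).$$

The matrix $B_Q\Pi$ has $\operatorname{rank}\Pi$ nonzero eigenvalues, all at least $\min_kb_k$. By (17) we can fix $\mu$ so that $J_0$ has at least $\operatorname{rank}\Pi$ eigenvalues with real part below $-\frac h2\min_kb_k$, for every $Q$ in the compact group $G$. This fixes the circuit.

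As $\epsilon\to0$, the eigenvalues of the block matrix are those of $J_{22}$ up to $o(1)$, together with those of $\epsilon J_0$ up to $o(\epsilon)$ [8, Ch. 2]. The estimates are uniform on $G$. So for small $\epsilon$, all but at most $\dim G+\dim W$ of the eigenvalues are stable.

The tangent space of $\mathcal E$ lies in the kernel of the Jacobian, and the count shows that all the remaining eigenvalues are stable. In difference coordinates $\mathcal E$ becomes a compact manifold $\mathcal M$ of equilibria whose transverse eigenvalues are all stable. Such a manifold is asymptotically stable [2]. The anchors occupy distinct points, so $0\notin\mathcal M$. ∎

## 7 Synchronization of Lienard oscillators

**Theorem 3.** *Consider array (2) in the Lienard case.*

*(i) Under (P1), (P2) or (P3) the array synchronizes.*

*(ii) If $\gamma$ satisfies (N1) or (N2), the array is frustrated for some connected interconnection of the form $\gamma_{ij}(s)=a'_{ij}\gamma(s/\lambda)$, with $a'_{ij}\ge0$ and $\lambda>0$.*

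**Proof.** Part (i) follows from Theorem 1 and Lemma 1.

For (ii), take $a_{ij}$ and $\mathcal M$ from Theorem 2. Let $X$ be the corresponding field in (4), and put $\delta:=|0|_{\mathcal M}/2$. The torus $\mathcal T:=\{v\in V:|v_k|=\rho\text{ for all }k\}$ is asymptotically stable for $\dot v=-\bar f(v)$. Apply Lemma 1 to $\mathcal M$ with tolerance $\delta$, and to $\mathcal T$ with tolerance $\rho/2$. Let $\mu,\omega^*,\varepsilon$ be constants for which property (a) holds in both cases.

Set $\gamma_{ij}(s):=N\lambda a_{ij}\gamma(s/\lambda)$ with $0<\lambda\le1$, and let $\zeta:=(x_i-x_1)_{i\ge2}/\lambda$. By (3),
$$\frac{d\zeta}{d(Nt)}=X(\zeta,\nu\omega t)+e(t),\qquad\dot x_1=-\tilde f(x_1,\omega t)+e'(t).$$
While $|\zeta|_{\mathcal M}\le2\delta$ and $|x_1|_{\mathcal T}\le\rho$, all the $x_i$ lie in a fixed bounded set, on which $\tilde f$ is Lipschitz. During this time
$$|e|\le C/N,\qquad|e'|\le CN\lambda,\qquad|x_i-x_1|\le C\lambda,$$
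with $C$ independent of $N$, $\lambda$ and $\omega$. Choose $N$ so that $C/N\le\mu$. Then choose $\lambda$ so that $CN\lambda\le\mu$ and $C\lambda<\rho/2$.

Let $\omega\ge N\omega^*$ and $\mathcal U:=\{|\zeta|_{\mathcal M}<\varepsilon,\ |x_1|_{\mathcal T}<\varepsilon\}$. A solution starting in $\mathcal U$ satisfies $|\zeta|_{\mathcal M}\le\delta$ and $|x_1|_{\mathcal T}\le\rho/2$ for as long as it stays in the larger region above. So it never leaves that region, and $|\zeta(t)|\ge\delta$ for all $t\ge0$.

Finally, $|x_{ik}-x_{1k}|<\rho/2\le|x_{1k}|$ for all $i$ and $k$. Hence $\mathcal U\subset\mathcal O$. ∎

**Remark 1.** These solutions satisfy the semicircle condition at all times. The failure is therefore not caused by phases winding around the circle.

## 8 Synchronization of harmonic oscillators

In the harmonic case no rescaling is needed, and under (N1) all the links can be made identical.

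**Theorem 4.** *Consider array (2) with $f=0$.*

*(i) Under (P1), (P2) or (P3) the array synchronizes.*

*(ii) If $\gamma$ satisfies (N1) or (N2), the array is frustrated for some connected interconnection $\gamma_{ij}=a_{ij}\gamma$. Under (N1) one can take all $a_{ij}\in\{0,1\}$.*

**Proof.** Lemma 1, applied to (4), turns Theorem 1 into (i) and Theorem 2 into the first assertion of (ii).

Assume (N1). Take $a_{ij}$ and $\mathcal M$ from Theorem 2, put $\delta:=|0|_{\mathcal M}/2$, and take $\mu,\omega^*,\varepsilon$ from Lemma 1. Let $N_{ij}:=\lceil Na_{ij}\rceil$. Replace each node by $\max_{i,j}N_{ij}$ copies, and join every copy of $i$ to the first $N_{ij}$ copies of $j$ through $\gamma$. The first copy of an anchor can be reached from every node, so the new graph is connected.

Two copies $x,x'$ of one node have the same neighbors $x_j$. Since $\gamma$ is increasing,
$$\frac d{dt}\langle x-x',B^{-1}(x-x')\rangle=2\sum_j\langle c,x-x'\rangle\big[\gamma(\langle c,x_j-x\rangle)-\gamma(\langle c,x_j-x'\rangle)\big]\le0.$$
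Thus copies that start within $\sigma$ of one another stay within $O(\sigma)$ of one another.

Let $\zeta$ collect the differences of the first copies. In the time variable $Nt$ it obeys the weighted system (4) at frequency $\omega/N$, with a perturbation that is $O(1/N+\sigma)$ while $|\zeta|_{\mathcal M}\le2\delta$. Choose $N$ and $\sigma$ so that this perturbation is at most $\mu$. For $\omega\ge N\omega^*$ and $|\zeta(0)|_{\mathcal M}<\varepsilon$, Lemma 1 gives $|\zeta(t)|_{\mathcal M}\le\delta$ for all $t\ge0$. These initial conditions form an open set, so the array is frustrated. ∎

**Remark 2.** By [17, Thm. 1], applied in the coordinates $B^{-1/2}\xi_i$, the linearizations of these frustrated arrays about $\mathcal A$ synchronize exactly for every $\omega$. So $\mathcal A$ is locally exponentially stable, and linearization about it cannot reveal the failure.

We can now answer the question of Section 3.

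**Theorem 5.** *Fix $\nu$, $b_1,\ldots,b_d$ and $f$, in either the harmonic or the Lienard case. Let the number of oscillators be arbitrary.*

*(a) Array (2) synchronizes under all connected interconnections if and only if $d=1$.*

*(b) It synchronizes under all connected monotone interconnections if and only if $\nu_1,\ldots,\nu_d$ are rationally independent.*

*(c) Given a damper $\gamma$, it synchronizes under all connected interconnections $\gamma_{ij}(s)=a_{ij}\gamma(s/\lambda)$, with $a_{ij}\ge0$ and $\lambda>0$, if and only if there is no resonance of even order at most $\deg\gamma+1$.*

*Whenever the condition fails, some array of the class in question is frustrated.*

**Proof.** Sufficiency is part (i) of Theorems 3 and 4, since rescaling a damper preserves its degree. For necessity we apply part (ii) to a suitable $\gamma$.

For (a), take $\gamma(s)=s+3\sin s$. It is regular, because $s\gamma(s)\ge(1-3/\pi)s^2$. In terms of the Bessel function $\mathrm J_0$ we have $\beta(r)=1+3\mathrm J_0(r)$. Since $\mathrm J_0(4)=-0.397\ldots$, condition (N2) holds for every $d\ge2$.

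For (b), if $n$ is a resonance then $2n$ is visible to $\tanh$, which therefore satisfies (N1). For (c), failure of the condition is (N1) itself. ∎

**Remark 3.** For $\gamma(s)=s+s^3$ only resonances of order four matter. Thus $\nu=(1,2)$ gives synchronization on every connected graph, while $\nu=(1,3)$ and $\nu=(2,3,4)$ do not. For $\gamma(s)=s+s^5$ the frequencies $(1,2)$ fail as well, because of the resonance $(4,-2)$.

## 9 Conclusion

Among the multimode harmonic and Lienard oscillators (2), only the planar ones synchronize practically at high frequency under every connected interconnection. Monotone coupling restores this property exactly when the mode frequencies are rationally independent. For scaled copies of a smooth odd coupling function with positive derivative, the harmful resonances are determined by its degree alone.

The frustrated networks were obtained by a nonconstructive argument, and we have no estimate of their size. It would be of interest to know how the smallest such network depends on the order of the resonance.
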